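# Lower Bounds for the Augmented Lagrangian Method on Affine Quasi-Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kanzow and Steck gave conditions under which the limit points of a safeguarded augmented Lagrangian method solve a quasi-variational inequality (QVI). We show that these conditions do not imply bounded penalty parameters, even for affine QVIs with a strongly monotone operator. We consider full penalization, exact subproblem solutions and the standard multiplier update. Our main example has two variables, three constraints and a unique solution, which the classical fixed-point iteration finds in two steps. Unless the method starts at an exact multiplier, its residual is of order $1/\rho_k$ along a subsequence, for every nondecreasing sequence of penalty parameters $\rho_k$. This is the order of the quadratic penalty method. We also construct an open set of jointly convex games on which the penalty parameter diverges for an open set of starting multipliers, provided the nearest subproblem solution is chosen. Finally, we characterize the strongly monotone affine QVIs for which the classical local convergence estimate holds for every right-hand side.

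## 1 Introduction

Let $H\in\mathbb R^{n\times n}$ be positive definite (not necessarily symmetric), let $A,C\in\mathbb R^{m\times n}$, $f\in\mathbb R^n$ and $b\in\mathbb R^m$, and put

$$F(x)=Hx+f,\qquad g(y,x)=Ay-Cx-b,\qquad K(x)=\{y\in\mathbb R^n\mid g(y,x)\le0\}.\tag{1}$$

The affine quasi-variational inequality (QVI) asks for a point $x\in K(x)$ with

$$F(x)^T(y-x)\ge0\quad\forall y\in K(x).\tag{2}$$

For $C=0$, this is a strongly monotone variational inequality (VI).

The augmented Lagrangian method (ALM) for QVIs is due to Pang and Fukushima [14] and was developed further in [6, 7, 9]. Kanzow and Steck [7, Thm. 4.2] prove that a limit point is a KKT point if it satisfies EMFCQ, or if it is feasible and satisfies CPLD. Their proof allows any bounded sequence of multiplier estimates, including zero. It therefore gives the same guarantee for the ALM as for the quadratic penalty method.

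For optimization problems and VIs, the multiplier update is known to achieve much more. Near a solution, each iteration reduces the error by a factor $O(1/\rho_k)$, and the penalty parameter $\rho_k$ stays bounded. Fernández and Solodov [3] obtain this under a second-order condition, with no constraint qualification and possibly nonunique multipliers; see also [1, 4, 8]. For a solvable problem (1), (2) with $C=0$, the classical method converges linearly for every fixed penalty parameter [11, 16, 17].

It is natural to expect the same for QVIs, at least under EMFCQ and strong monotonicity. We show that this is false and determine when the local estimate does hold. All results concern full penalization, exact subproblem solutions and the multiplier update used in the experiments of [7].

1. There is a QVI in $\mathbb R^2$, with a unique solution and EMFCQ at every point, on which the KKT residuals $r_k$ satisfy $\limsup_k\rho_kr_{k+1}>0$. This holds for every nondecreasing penalty sequence and every nonnegative starting multiplier that is not already exact. The order $1/\rho_k$ is sharp (Theorem 4.2).
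2. The penalty parameter also diverges on an open set of two-player games with shared linear constraints which satisfy LICQ everywhere. This holds for an open set of starting multipliers and large $\rho_0$, if the subproblem solution nearest to the current iterate is chosen (Theorem 5.1).
3. The local estimate known for VIs holds for every $b$ if and only if $(A-C)H^{-1}A^T$ is a $P_0$-matrix whose principal submatrices have index at most one (Theorem 6.1).

The closest positive results we know of are the error bound analyses for VIs in [4, 8] and the work on nonmonotone proximal point methods in [15, 18]. Jardim, Sagastizábal and Solodov [5] recently proved convergence of a different QVI method under calmness assumptions, and a linear rate for a class of moving set problems. We are not aware of earlier published lower bounds of the above kind for QVIs.

Section 2 reduces the QVI to a complementarity problem, and Section 3 states the method. The three results are proved in Sections 4, 5 and 6. Section 7 discusses their scope.

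*Notation:* The norm $\|\cdot\|$ is Euclidean, $e_i$ is the $i$-th unit vector, and $\min$ and $(\cdot)_+$ act componentwise. We write $M_J$ for the principal submatrix of $M$ with index set $J$. A $P_0$-matrix has nonnegative principal minors, and a $P$-matrix has positive ones. A square matrix $N$ has *index at most one* if $\ker N^2=\ker N$.

## 2 Preliminaries

Since the constraints are linear, $x$ solves (2) if and only if there is a multiplier $\lambda$ with

$$F(x)+A^T\lambda=0\quad\text{and}\quad\min\{-g(x,x),\lambda\}=0.$$

The first equation has the unique solution $x(\lambda)=-H^{-1}(f+A^T\lambda)$. With

$$M=(A-C)H^{-1}A^T,\qquad q=b+(A-C)H^{-1}f,$$

we define

$$G(\lambda)=g(x(\lambda),x(\lambda))=-(M\lambda+q),\qquad r(\lambda)=\|\min\{-G(\lambda),\lambda\}\|.$$

The KKT points are thus the pairs $(x(\lambda),\lambda)$ with $\lambda$ in the set $\Lambda=\{\lambda\mid r(\lambda)=0\}$. This is the solution set of the linear complementarity problem (LCP) with data $(q,M)$.

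In the terminology of [7], LICQ holds everywhere if the rows of $A$ are linearly independent, and EMFCQ holds everywhere if they are positively linearly independent.

Section 6 uses two known facts; see [10, 16] for the first and [2] for the second.

**Lemma 2.1.**

(a) *If $\Lambda\ne\emptyset$, there are $c_0,\varepsilon_0>0$ such that $\operatorname{dist}(\lambda,\Lambda)\le c_0r(\lambda)$ whenever $r(\lambda)\le\varepsilon_0$.*

(b) *An LCP with a $P$-matrix has exactly one solution for each constant vector, and this solution depends continuously on that vector.*

## 3 The Augmented Lagrangian Method

The following is Algorithm 3.1 of [7] with all constraints penalized and with the safeguard recommended there.

**Algorithm 3.1.** *(Augmented Lagrangian method)*

(S.0) Choose $x^0\in\mathbb R^n$, $\lambda^0\ge0$, $\rho_0>0$, $u^{\max}\ge0$, $\gamma>1$, $\tau\in(0,1)$, and put $k=0$.

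(S.1) Stop if $(x^k,\lambda^k)$ is a KKT point.

(S.2) Put $u^k=\min\{\lambda^k,u^{\max}\}$ and find a solution $x^{k+1}$ of
$$F(x)+A^T\big(u^k+\rho_kg(x,x)\big)_+=0.$$

(S.3) Put $\lambda^{k+1}=(u^k+\rho_kg(x^{k+1},x^{k+1}))_+$. With $r_j=\|\min\{-g(x^j,x^j),\lambda^j\}\|$, set
$$\rho_{k+1}=\rho_k\ \text{ if } r_{k+1}\le\tau r_k,\qquad \rho_{k+1}=\gamma\rho_k\ \text{ otherwise.}\tag{3}$$

(S.4) Increase $k$ by one and return to (S.1).

Our lower bounds also apply when (3) is replaced by other choices of $(\rho_k)$.

As in the convex case [17], each iteration is a proximal step for the multipliers. Indeed, (S.2) and (S.3) say precisely that $x^{k+1}=x(\lambda^{k+1})$ and that $\lambda^{k+1}$ solves

$$\lambda=(u+\rho G(\lambda))_+\tag{4}$$

with $u=u^k$ and $\rho=\rho_k$. In particular, $r_k=r(\lambda^k)$ is the full KKT residual for $k\ge1$. Equation (4) is equivalent to $\min\{-G(\lambda)+(\lambda-u)/\rho,\lambda\}=0$. Hence each of its solutions satisfies

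$$r(\lambda)\le\|\lambda-u\|/\rho.\tag{5}$$

## 4 A Lower Bound for the Rate of Convergence

Throughout this section, we consider the QVI given by

$$F(x)=\frac13\begin{pmatrix}x_1-x_2\\x_1+2x_2\end{pmatrix}-\begin{pmatrix}1\\1\end{pmatrix},\qquad g(y,x)=\begin{pmatrix}y_1\\y_2\\y_1-y_2+3x_2\end{pmatrix}.\tag{6}$$

The operator $F$ is strongly monotone. All rows of $A$ have a positive inner product with $(2,1)$, so EMFCQ holds everywhere. Let $T(x)$ denote the unique solution of the VI with operator $F$ on the fixed set $K(x)$. The solutions of the QVI are the fixed points of $T$.

**Proposition 4.1.** *We have $T(x)=(-3(x_2)_+,0)$, and therefore $T(T(x))=0$ for all $x$. The only solution of the QVI is $\bar x=0$, and*

$$\Lambda=\{(1-t,1+t,t)\mid 0\le t\le1\}.$$

*Proof.* If $x_2\le0$, then $y=0$ satisfies the KKT conditions of the VI with multiplier $(1,1,0)$. If $x_2>0$, then $y=(-3x_2,0)$ satisfies them with multiplier $(1+x_2)(0,2,1)$. At $\bar x=0$ all constraints are active, and stationarity reads $\lambda_1+\lambda_3=\lambda_2-\lambda_3=1$. □

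The map $T$ can also be made a contraction with any modulus $\varepsilon\in(0,1)$. With $D=\operatorname{diag}(3/\varepsilon,1)$, replace $F$ and $g$ by $DF(Dx)$ and $g(Dy,Dx)$. Then $T(x)=(-\varepsilon(x_2)_+,0)$, whereas $M$ and $q$ do not change. The following theorem therefore holds for the rescaled problems as well.

**Theorem 4.2.** *Apply Algorithm 3.1 to (6) with $u^{\max}\ge3$ and any $\lambda^0\in\mathbb R^3_+\setminus\Lambda$. Let $(\rho_k)$ be any positive nondecreasing sequence. Then all subproblems are solvable. However their solutions are chosen, the method does not terminate, and*

$$\frac{\min\{1,\rho_0\}}{100}\ \le\ \limsup_{k\to\infty}\rho_kr_{k+1}\ \le\ 33\,u^{\max}.\tag{7}$$

In particular, the residuals do not tend to zero for any fixed penalty parameter, however large. For the adaptive rule, we obtain the following.

**Corollary 4.3.** *In the setting of Theorem 4.2, let $(\rho_k)$ be given by (3), with arbitrary $\rho_0$, $\gamma$ and $\tau$. Then $\rho_k\to\infty$.*

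*Proof.* Otherwise $r_{k+1}\le\tau r_k$ for all large $k$, so $\rho_kr_{k+1}\to0$. This contradicts (7). □

The idea of the proof is that the multipliers move along the segment $\Lambda$ like a particle with constant acceleration. The acceleration changes only when $\lambda_1$ or $\lambda_3$ is cut off at zero. We show that the particle cannot come to rest at either end, and that a slow particle leaves an end with longer steps than it arrived with.

### 4.1 Basic Estimates

For (6), a direct calculation gives $x(\lambda)=(G_1(\lambda),G_2(\lambda))$, where

$$G_1=3-2\lambda_1-\lambda_2-\lambda_3,\qquad G_2=\lambda_1-\lambda_2+2\lambda_3,\qquad G_3=3(1-\lambda_2+\lambda_3).\tag{8}$$

Consequently,

$$G_3=G_1+2G_2,\qquad \lambda_2=1+\lambda_3-\tfrac13G_3,\qquad\lambda_1+\lambda_3=1-\tfrac13(G_1-G_2).\tag{9}$$

**Lemma 4.4.** *Let $U\ge3$.*

(a) *For all $u\in[0,U]^3$ and $\rho\ge0$, equation (4) has a solution, and every solution satisfies $\|\lambda-u\|\le33U$.*

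(b) *If $\lambda\ge0$ and $r(\lambda)\le1/100$, then $\|G(\lambda)\|_\infty\le3r(\lambda)$, $\lambda_2>0$, $\lambda_1+\lambda_3\ge0.99$ and $\|\lambda\|_\infty<3$.*

*Proof.* (a) Let $\lambda$ solve (4). Then $\lambda\ge0$, and $\lambda_i>U$ implies $G_i>0$. By (8), this gives $\lambda_1\le U$ and $\lambda_2\le\max\{U,\lambda_1+2\lambda_3\}$.

Suppose that $\lambda_3>U$. Then $G_3>0$, so $\lambda_2<1+\lambda_3$ and $G_2>\lambda_3-U>0$. Since $\rho G_3\ge\lambda_3-U$ and $\rho G_2\le\lambda_2$, we get

$$(\lambda_3-U)^2\le\rho G_2G_3\le3\lambda_2(1+\lambda_3-\lambda_2)\le\tfrac34(\lambda_3+U)^2.$$

Thus $\lambda_3\le14U$ in all cases, and $\lambda_2\le29U$. This proves the estimate.

The estimate does not depend on $\rho$. By homotopy invariance, the map $\lambda\mapsto\lambda-(u+\rho G(\lambda))_+$ has the same Brouwer degree on a large ball as it has for $\rho=0$, namely one. Hence it has a zero.

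(b) Write $r=r(\lambda)$. We have $G_i\le r$ for all $i$, and $|G_i|\le r$ whenever $\lambda_i>r$. By (9), $\lambda_2>r$, so $|G_2|\le r$ and $\lambda_1+\lambda_3\ge1-2r/3$. Therefore $|G_1|\le r$ or $|G_3|\le r$. The remaining bounds follow from (9). □

### 4.2 Proof of Theorem 4.2

Solvability and the upper bound in (7) follow from Lemma 4.4 (a) and (5).

If $\lambda^{k+1}\in\Lambda$, then $G(\lambda^{k+1})=0$ and (4) gives $u^k=\lambda^{k+1}$. The components of this vector are at most $2<u^{\max}$, so $\lambda^k=u^k\in\Lambda$. Since $\lambda^0\notin\Lambda$, the method does not terminate. In particular,

$$x^k\ne0\quad\text{for all }k\ge1.\tag{10}$$

Put $\kappa=\min\{1,\rho_0\}$, $h_k=\rho_{k-1}$ and $G^k=G(\lambda^k)$, and assume that the lower bound in (7) fails. After discarding finitely many indices, we have $h_kr_k\le\kappa/100$ for all $k$. Since $h_k\ge\kappa$, Lemma 4.4 (b) shows that $u^k=\lambda^k$ and

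$$h_k\|G^k\|_\infty\le0.03\,\kappa,\qquad\lambda_2^k>0,\qquad\lambda^k_1+\lambda^k_3\ge0.99.\tag{11}$$

We can write (4) as

$$\lambda^k-\lambda^{k-1}=h_kG^k+\nu^k,\qquad\nu^k\ge0,\qquad\nu_i^k\lambda_i^k=0.$$

Call $k$ a *contact of type $i$* if $\nu_i^k>0$. By (11), only the types $1$ and $3$ occur, and never at the same index. Let $\hat a_k=3(G_1^k+G_2^k)=\frac32(G_1^k+G_3^k)$. From (8) and (9), we obtain

$$G_1^k-G_1^{k-1}=-h_k\hat a_k-2\nu^k_1-\nu^k_3,\qquad G^k_3-G^{k-1}_3=h_k\hat a_k+3\nu^k_3,$$

and hence $\hat a_k-\hat a_{k-1}=3(\nu^k_3-\nu^k_1)$.

For $i\in\{1,3\}$, the *variables of type $i$* are $\ell_k=\lambda_i^k$, $v_k=G_i^k$, $\nu_k=\nu_i^k$ and

$$(a_k,c)=(-\hat a_k,-2)\ \text{ if }i=1,\qquad(a_k,c)=(\hat a_k,3)\ \text{ if }i=3.$$

All these sequences are bounded. At every index $k$ which is not a contact of the other type, they satisfy

$$\ell_k-\ell_{k-1}=h_kv_k+\nu_k,\qquad v_k-v_{k-1}=h_ka_k+c\nu_k,\qquad a_k-a_{k-1}=3\nu_k.\tag{12}$$

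*Step 1: Both types of contact occur infinitely often.*

Otherwise, (12) holds for one fixed type and all large $k$, and we consider only such $k$. Define

$$s_k=v_k-\tfrac c3a_k,\qquad z_k=\tfrac13(cs_k+a_k)-\ell_k.$$

Then (12) gives

$$s_k-s_{k-1}=h_ka_k,\qquad z_k-z_{k-1}=-h_ks_k.\tag{13}$$

The sequence $(a_k)$ is nondecreasing. Its limit is zero because $(s_k)$ is bounded and $h_k\ge\kappa$. Hence $a_k\le0$ and $(s_k)$ is nonincreasing. In the same way, $s_k\to0$, so $s_k\ge0$ and $(z_k)$ is nonincreasing. Its limit is $-\lim\ell_k$.

If $\lim\ell_k>0$, then eventually $\nu_k=0$, hence $a_k=0$, and hence $s_k=0$. Thus $v_k=a_k=0$, which means $x^k=0$ and contradicts (10). Therefore $z_k\to0$ and $z_k\ge0$. If some $z_k$ were zero, all later ones would be, and (13) would lead to the same contradiction. So $z_k>0$.

We now use the Riccati substitution $t_k=s_k/z_k\ge0$, a standard device in oscillation theory. From $\ell_k\ge0$ and $c\le3$, we get $-a_k\le3(s_k-z_k)$. By (13),

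$$t_{k-1}=\frac{s_k-h_ka_k}{z_k+h_ks_k}\le\frac{t_k+3h_k(t_k-1)}{1+h_kt_k}=t_k-\frac{t_k^2-3t_k+3}{t_k+1/h_k}.$$

The second fraction is at most $3+1/\kappa$, so $t_k\le3+1/\kappa$ for all large $k$. On the other hand, $t^2-3t+3\ge3/4$ for all $t$. Hence $t_k-t_{k-1}$ is bounded below by a positive constant, a contradiction.

*Step 2: The passage from one end to the other.*

A *crossing* is a pair $l<j$ of consecutive contacts of different types. By Step 1, there are infinitely many. Fix one, and use the variables of the type of $l$.

We have $\ell_l=0$ and $\nu_l>0$, so (12) gives $v_l<0$. The multiplier of the other type vanishes at $j$, so by (11) it is at most $0.03$ at $j-1$. Therefore $\ell_{j-1}\ge0.96$. With $\alpha=a_l$, we have

$$a_k=\alpha,\qquad v_k-v_{k-1}=h_k\alpha,\qquad\ell_k-\ell_{k-1}=h_kv_k\qquad(l<k<j).$$

Some of these $v_k$ must be positive. Hence $\alpha>0$ and $V:=v_{j-1}>0$.

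For $l<k<j$, the inequality

$$(v_k)_+^2-(v_{k-1})_+^2\ge\alpha(\ell_k-\ell_{k-1})$$

holds if $v_k\le0$ or $v_{k-1}\ge0$. At most one index remains. There the left-hand side is nonnegative and $\ell_k-\ell_{k-1}\le0.03$. Summation gives $V^2\ge0.93\,\alpha$. Since $V\le0.03$ by (11), we conclude that

$$0<\alpha\le2V^2\le V/12.\tag{14}$$

*Step 3: Comparison of consecutive crossings.*

Let $l'<j'$ be the next crossing, with corresponding quantities $\alpha'$ and $V'$, and put $h'=h_{j'-1}$. We claim that

$$\alpha'\ge\frac{\kappa V}{12h'}.\tag{15}$$

We now use the variables of the type of $j$, which is also the type of $l'$. They satisfy (12) for $j\le k<j'$. We have $a_{j-1}=-\alpha$ and $a_{j'-1}=\alpha'$. Moreover, $G_1^k+G_3^k=\frac23\hat a_k$ implies $v_{j-1}\le-V+\frac23\alpha$.

Assume that (15) fails. Then $\alpha'<V/12$, and (12) and (14) yield

$$\sum_{k=j}^{j'-1}\nu_k=\frac{\alpha+\alpha'}3\le\frac V{18}.$$

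Put $\Theta_k=h_j+\dots+h_k$. For every $k\in\{j,\dots,j'-1\}$ with $\Theta_k\le3h'/\kappa$, we obtain

$$v_k\le v_{j-1}+\alpha'\Theta_k+3\cdot\frac V{18}\le-V+\frac V{18}+\frac V4+\frac V6<-\frac V2.$$

The index $j$ is of this kind. The index $j'-1$ is not, because $v_{j'-1}=V'>0$. Let $k$ be the last such index. Since $h_j,\dots,h_{j'-1}\le h'$, we have

$$\Theta_k-\Theta_j\ge3h'/\kappa-2h'\ge1.$$

Using $\ell_j=0$ and (12), we arrive at $\ell_k\le-V/2+V/18<0$. This is impossible, so (15) holds.

Finally, associate with each crossing the number $\Pi=h_{j-1}V$. By (11), it lies in $(0,0.03\kappa]$. Applying (14) to the next crossing and using (15), we get

$$(\Pi')^2\ge\frac{(h')^2\alpha'}2\ge\frac{\kappa h'V}{24}\ge\frac{\kappa\Pi}{24}\ge\frac{\Pi^2}{0.72}.$$

Thus $\Pi$ grows geometrically along the infinitely many crossings, although it is bounded. This contradiction completes the proof. □

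Since $\lambda^0$ may be arbitrarily close to $\Lambda$, the theorem also excludes a local result. The error bound of Lemma 2.1 (a) holds for (6), and the multipliers in the relative interior of $\Lambda$ are strictly complementary. Neither property restores the behaviour known for VIs.

## 5 Generalized Nash Equilibrium Problems

Example (6) violates LICQ, and its matrix $M$ is nilpotent, so it is not generic. We now show that the penalty parameter can also diverge under LICQ, in a way that persists when the game is perturbed.

Consider two players with variables $x_{(1)},x_{(2)}\in\mathbb R^2$, quadratic objective functions, and two shared constraints

$$E_1x_{(1)}+E_2x_{(2)}\le\tilde b,\qquad E_1,E_2\in\mathbb R^{2\times2}.$$

We identify a game with its data $(H,f,E_1,E_2,\tilde b)$. Here $Hx+f$ collects the players' partial gradients, so the two diagonal blocks of $H$ are symmetric. The associated QVI [7, Sec. 5.2] has $A=\operatorname{diag}(E_1,E_2)$. Its multiplier $\lambda=(\mu,\pi)$ has one block for each player.

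**Theorem 5.1.** *Let $\sigma\in(0,1)$ and $u^{\max}\ge2$. There are a number $\bar\rho>0$ and a nonempty open set of such games, all with $H$ positive definite and $A$ nonsingular, with the following property. Each game has an equilibrium $\bar x$ and a nonempty open set of starting multipliers $\lambda^0>0$ for which the statements below hold, provided that $x^0=x(\lambda^0)$ and that $x^{k+1}$ is always the subproblem solution nearest to $x^k$.*

(a) *For every sequence $\rho_k\ge\bar\rho$, we have $x^k\to\bar x$, and there is a $c>0$ with*
$$\|x^k-\bar x\|\ge c\,\sigma^k\quad\text{and}\quad r_{k+1}\ge c\,\sigma^k/\rho_k\qquad\text{for all }k.$$

(b) *If $(\rho_k)$ is given by (3) with $\rho_0\ge\bar\rho$ and $\tau\le\sigma$, then $\rho_{k+1}\ge\gamma\rho_{k-1}$ for all $k\ge1$.*

*Proof. Step 1: A reference game.* Fix $\theta\in(\sigma,1)$. Let $E_1=E_2=I$, $\tilde b=0$, $f=-(1,1,0,0)$, and

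$$W=\begin{pmatrix}-1&\theta\\\theta&-1\end{pmatrix},\qquad H^{-1}=\begin{pmatrix}W\\I-W\end{pmatrix}\begin{pmatrix}W\\I-W\end{pmatrix}^T+\begin{pmatrix}I\\-I\end{pmatrix}\begin{pmatrix}I\\-I\end{pmatrix}^T.$$

The two positive semidefinite summands have no common nonzero null vector, so $H$ is positive definite.

For any nearby game, $G(\lambda)=(v,v)$, where the value of the shared constraints has the form

$$v=v_0-S_1\mu-S_2\pi,\qquad (S_1\ \ S_2)=(E_1\ \ E_2)H^{-1}A^T.$$

In the reference game, $S_1=W$, $S_2=I-W$ and $S_1^{-1}v_0=(1,1)$. For nearby games, $\bar\mu=S_1^{-1}v_0$ is therefore close to $(1,1)$. Hence $\bar\lambda=(\bar\mu,0)\in\Lambda$, and we put $\bar x=x(\bar\lambda)$. Both $\lambda\mapsto(\pi,v)$ and $\lambda\mapsto x(\lambda)$ are affine bijections.

*Step 2: The subproblem.* Let $\lambda^+=(\mu^+,\pi^+)$ solve (4) with $u=\lambda$, and suppose that $\mu^+>0$. With $d=\rho v^+$, we have

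$$\mu^+=\mu+d,\qquad\pi^+=\pi+d+\nu,\qquad\min\{\nu,\pi^+\}=0,$$

and $v^+=v-S_1d-S_2(d+\nu)$. For large $\rho$, put

$$\Omega=(S_1+S_2+I/\rho)^{-1},\qquad P=I-\Omega S_2,\qquad p=\pi+\Omega v.$$

The above equations then become

$$d=\Omega(v-S_2\nu),\qquad\pi^+=p+P\nu,\qquad\min\{\nu,\pi^+\}=0.\tag{16}$$

Conversely, every solution of (16) with $\mu+d>0$ yields a solution of (4).

*Step 3: An invariant family of sets.* For $\{i,j\}=\{1,2\}$ and $\delta,\varphi>0$, let $\mathcal U_i(\varphi)$ be the set of all $\lambda\ge0$ with

$$\|\pi-\varphi e_i\|<\delta\varphi,\qquad\|v\|<\delta\varphi,\qquad\pi_j+v_j<-\tfrac12\|v\|.$$

On this set, $\|\lambda-\bar\lambda\|=O(\varphi)$. For small $\varphi$, the set has nonempty interior and the safeguard is inactive on it.

Below, $o(1)$ denotes terms which tend to zero, uniformly in $\varphi$ and $\lambda\in\mathcal U_i(\varphi)$, as $\delta\to0$, $\rho\to\infty$ and the game tends to the reference game. We have

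$$\Omega=I+o(1),\qquad P=W+o(1),\qquad p=\varphi(e_i+o(1)).$$

Moreover, $p_j=\pi_j+v_j+((\Omega-I)v)_j<0$ as soon as $\|\Omega-I\|\le1/2$. Since $P_{jj}<0$, the choice $\nu_i=0$ would give $\pi_j^+<0$. Hence $\nu_i>0$, and (16) has exactly two solutions, one with $\nu_j=0$ and one with $\nu_j>0$:

$$\nu=-\frac{p_i}{P_{ii}}e_i=\varphi(1+o(1))e_i,\qquad\tilde\nu=-P^{-1}p=\varphi\Big(\frac{e_i+\theta e_j}{1-\theta^2}+o(1)\Big).$$

For the first solution, $\lambda^+-\lambda=(-(I-W)\nu,W\nu)+o(1)\varphi$. By the formula for $H^{-1}$, this gives

$$x(\lambda^+)-x(\lambda)=(\nu,-\nu)+o(1)\varphi.$$

The same formulas hold with $\tilde\nu$ for the second solution, whose step is therefore strictly longer. Both satisfy $\mu+d>0$ if $\varphi$ is small. Any further solution of (4) has a zero component in $\mu^+$, so its step is bounded away from zero independently of $\varphi$. For small $\varphi$, the method thus selects the first solution.

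For this solution,

$$\pi^+=\varphi^+e_j,\qquad\varphi^+=(\theta+o(1))\varphi,\qquad\rho v^+=\varphi(-2e_i+\theta e_j+o(1)).\tag{17}$$

In particular, $\pi_i^++v_i^+<-\frac12\|v^+\|$. Also, $\min\{-v^+,\mu^+\}=-v^+$ and $\min\{-v^+,\pi^+\}=-v_j^+e_j$, so

$$\rho\,r(\lambda^+)=\varphi\big(\sqrt{4+2\theta^2}+o(1)\big).\tag{18}$$

We fix $\delta$, the neighbourhood of games and $\bar\rho$ so that the above comparisons hold and the $o(1)$ terms are small compared with $\theta-\sigma$ and $1-\theta$. We then enlarge $\bar\rho$ so that (17) gives $\|v^+\|<\delta\varphi^+$ for all $\rho\ge\bar\rho$. For all sufficiently small $\varphi$, it follows that

$$\lambda^+\in\mathcal U_j(\varphi^+)\quad\text{and}\quad\sigma\varphi<\varphi^+<\tfrac{1+\theta}2\varphi.$$

*Step 4: Conclusion.* Take $\lambda^0$ in the interior of $\mathcal U_1(\varphi_0)$ with $\varphi_0$ small. By induction, $\lambda^k$ lies alternately in $\mathcal U_1(\varphi_k)$ and $\mathcal U_2(\varphi_k)$, where $\varphi_k\ge\sigma^k\varphi_0$ and $\varphi_k\to0$. The error $\|x^k-\bar x\|$ lies between two positive multiples of $\varphi_k$. Together with (18), this proves (a).

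By (17) and (18), we have $\rho_kr_{k+1}>\sigma\rho_{k-1}r_k$ for $k\ge1$. If $\rho_k=\rho_{k-1}$, the test in (3) therefore fails and $\rho_{k+1}=\gamma\rho_k$. This proves (b). □

For VIs, the usual local estimate gives superlinear convergence when $\rho_k\to\infty$. In Theorem 5.1, no growth of $\rho_k$ improves the rate beyond $\sigma$, which may be arbitrarily close to one.

The players' starting multipliers must differ for this to happen. If they agree, they agree at every iteration, and the method reduces to the ALM for a VI on the shared feasible set.

## 6 A Characterization of the Local Convergence Estimate

In Section 4, the multipliers drift because $M$ has a nontrivial Jordan block for the eigenvalue zero. In Section 5, a negative principal minor forces them to jump. We now show that these are the only obstructions to the local estimate for all right-hand sides.

Statement (b) below is the type of estimate on which the local theory in [3, 4] rests. The link between index one and bounded resolvents used in the proof is classical, see [12].

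**Theorem 6.1.** *Let $H$, $f$, $A$ and $C$ be as in (1). Then the following are equivalent.*

(a) *$M$ is a $P_0$-matrix, and every principal submatrix of $M$ has index at most one.*

(b) *For every $b\in\mathbb R^m$ and every $\bar\lambda\in\Lambda$, there are $\beta,\bar\rho>0$ and a neighbourhood $\mathcal N$ of $\bar\lambda$ such that, for all $\rho\ge\bar\rho$ and $u\in\mathcal N\cap\mathbb R^m_+$, equation (4) has a solution $\lambda^+$ with*
$$\|\lambda^+-u\|\le\beta\operatorname{dist}(u,\Lambda),\qquad\operatorname{dist}(\lambda^+,\Lambda)\le\frac\beta\rho\operatorname{dist}(u,\Lambda).$$

*Proof.* (a) ⇒ (b). The matrix $I+\rho M$ is a $P$-matrix for every $\rho\ge0$. For each $J$, the space $\mathbb R^J$ is the direct sum of the kernel and the range of $M_J$. The matrix $(I+\rho M_J)^{-1}$ is the identity on the kernel and tends to zero on the range as $\rho\to\infty$. Hence

$$L=\sup_{\rho\ge0}\max_J\|(I+\rho M_J)^{-1}\|<\infty.$$

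Equation (4) is the LCP with data $(\rho q-u,I+\rho M)$. By Lemma 2.1 (b), its solution $\lambda^+$ is unique and continuous in $u$. For each $u$, it is given by one of the affine maps

$$\lambda^+_J=(I+\rho M_J)^{-1}(u_J-\rho q_J),\qquad\lambda^+_i=0\quad(i\notin J).$$

A continuous selection of finitely many $L$-Lipschitz affine maps is $L$-Lipschitz. Since $u\mapsto\lambda^+$ fixes every point of $\Lambda$, we obtain with (5) that

$$\rho\,r(\lambda^+)\le\|\lambda^+-u\|\le(1+L)\operatorname{dist}(u,\Lambda).\tag{19}$$

Now (b) follows from Lemma 2.1 (a).

(b) ⇒ (a). The vector $q$ ranges over $\mathbb R^m$ as $b$ does. Given index sets $J\subset J'$, let $\bar\lambda$ equal $1$ on $J$ and $0$ elsewhere. Choose $b$ such that $G(\bar\lambda)$ equals $0$ on $J'$ and $-1$ elsewhere. Then $\bar\lambda\in\Lambda$.

Let $u=\bar\lambda+\varepsilon\xi\ge0$ with $\xi$ supported in $J'$, and let $\lambda^+=\bar\lambda+d$ be the solution from (b). Then $d=O(\varepsilon)$. For small $\varepsilon>0$, we thus have $\lambda^+_J>0$ and $G_i(\lambda^+)<0$ for $i\notin J'$. Hence $d$ is supported in $J'$, and (4) gives

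$$[(I+\rho M)d]_i=\varepsilon\xi_i\quad(i\in J),\qquad[(I+\rho M)d]_i\ge\varepsilon\xi_i\quad(i\in J'\setminus J).\tag{20}$$

Suppose first that $M$ is not a $P_0$-matrix. Let $J'$ be minimal with $\det M_{J'}<0$, pick $i\in J'$, and put $J=J'\setminus\{i\}$ and $\xi=e_i$. Then $M_J$ is a $P_0$-matrix. For large $\rho$, the Schur complement

$$s=\frac{\det(I+\rho M_{J'})}{\det(I+\rho M_J)}$$

is therefore negative, where the empty determinant is one. Eliminating $d_J$ from (20) gives $sd_i\ge\varepsilon$. This is impossible because $d_i=\lambda_i^+\ge0$.

So $M$ is a $P_0$-matrix. Suppose next that $M_J\xi=\zeta\ne0$ and $M_J\zeta=0$ for some $J$ and $\xi$. Take $J'=J$ and extend $\xi$ and $\zeta$ by zero. Then (20) has the unique solution $d=\varepsilon(\xi-\rho\zeta)$. Hence $\|\lambda^+-u\|=\varepsilon\rho\|\zeta\|$, whereas $\operatorname{dist}(u,\Lambda)\le\varepsilon\|\xi\|$. This contradicts (b) for large $\rho$. □

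Condition (a) holds for all $P$-matrices and all positive semidefinite matrices. It requires neither monotonicity of $M$ nor isolated solutions, and it also yields a global result.

**Corollary 6.2.** *Assume that condition (a) of Theorem 6.1 holds and that $\emptyset\ne\Lambda\subset[0,u^{\max}]^m$. Then, from every starting point, Algorithm 3.1 is well-defined and $(\rho_k)$ is bounded. The method either terminates or converges R-linearly to a KKT point.*

*Proof.* The subproblems are uniquely solvable, as shown above. The vector $u^k$ is the projection of $\lambda^k$ onto a box containing $\Lambda$. Hence $\operatorname{dist}(u^k,\Lambda)$ is bounded, and both this distance and $\|u^k-\lambda^k\|$ are at most $\operatorname{dist}(\lambda^k,\Lambda)$.

If $\rho_k\to\infty$, then (19) gives $r_k\to0$. By Lemma 2.1 (a), for large $k$,

$$r_{k+1}\le(1+L)c_0r_k/\rho_k\le\tau r_k.$$

By (3), $(\rho_k)$ is then eventually constant, a contradiction. So $(\rho_k)$ is bounded, and $r_{k+1}\le\tau r_k$ for all large $k$. Finally, (19) gives $\|\lambda^{k+1}-\lambda^k\|\le(2+L)c_0r_k$ for large $k$, which implies R-linear convergence. □

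The conditions for the special classes in [7, Sec. 5] involve only the constraints. A condition of that kind can ensure the local estimate only in a very restricted situation.

**Corollary 6.3.** *Assume that $A$ has no zero row. Then statement (b) of Theorem 6.1 holds for every positive definite $H$ if and only if $A-C=DA$ for a diagonal matrix $D\ge0$.*

*Proof.* Let $a^T$ and $\tilde a^T$ be the $i$-th rows of $A$ and $A-C$. If $\tilde a$ is not a nonnegative multiple of $a$, there is a vector $d$ with $a^Td>0>\tilde a^Td$. The choice $H^{-1}=dd^T+\varepsilon I$ with small $\varepsilon>0$ then gives $M_{ii}<0$.

Conversely, $M=DAH^{-1}A^T$ is a $P_0$-matrix because $AH^{-1}A^T$ is positive semidefinite. Let $B$ consist of the rows of $A$ in $J$, and let $y$ lie in both the range and the kernel of $M_J$. Then $y=D_JB\xi$ for some $\xi$, and

$$0=(B\xi)^TM_Jy=(B^Ty)^TH^{-1}(B^Ty).$$

Hence $B^Ty=0$, so $\|D_J^{1/2}B\xi\|^2=\xi^TB^Ty=0$ and $y=0$. Thus $M_J$ has index at most one. □

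If the diagonal of $D$ is positive, the QVI in Corollary 6.3 has the same solutions as the VI on the fixed set $\{x\mid DAx\le b\}$.

## 7 Final Remarks

The convergence theorem of Kanzow and Steck cannot be supplemented by bounded penalty parameters or by a residual estimate $o(1/\rho_k)$. This remains so under the additional assumptions of affine data, strong monotonicity, a unique solution and a contractive solution map. Exact subproblem solutions are admissible in [7], so the examples also apply to any theorem stated under the inexactness assumption of that paper.

The lower bounds have some restrictions. Theorem 4.2 bounds the residual along a subsequence and does not exclude single iterates that are more accurate. Theorem 5.1 depends on the choice of the nearest subproblem solution. Neither theorem covers partial penalization or other multiplier updates, such as the second-order updates suggested in [7].

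Finally, contractivity of $T$ does not imply the smallness condition of Nesterov and Scrimali [13], which restricts the dependence of all projections onto $K(x)$ on $x$. Example (6) violates that condition, since $K(x)$ has the vertex $(0,3x_2)$ for $x_2<0$. We do not know whether their condition ensures bounded penalty parameters when the multipliers are not unique.
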